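# Does Window-level Influence Tell Us When to Train on a Data Point?

Claude

*Autonomous unpublished manuscript*

## Time-Reversal Ambiguity and a Sharp Bound on Hidden Influence

### Abstract

Window-level attribution measures how the gap between a training run and its leave-one-out counterpart changes over a window of steps. It tells us when the influence of a data point is *observed*. We ask whether it also tells us when *training on that point* matters, and we answer the question for gradient descent on interpolating least squares. Every such problem has a mirror problem with the same influence in every window, in which every curriculum acts backwards in time. We prove that this is generically the only ambiguity: the window scores of one run determine the outcome of all curricula up to one global reversal. We then determine how much influence the scores can hide. If a point scores at most $\varepsilon$ in every window, its single-step deletion effects have total magnitude $O(1/\log^2(1/\varepsilon))$, uniformly in dimension, dataset size and training time. This rate is sharp, and deleting the point from the first step alone can attain it.

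## 1 Introduction

Xu et al. (2026) replace the single attribution score of a training point by one score per training window. Their Window-level Influence Estimator (WIE) sorts data into temporal roles such as *Early Influencer* and *Late Bloomer*, with curriculum design as a motivating application.

The word "when" has two meanings here. The defining formulas remove a point from the whole run and use the window only for measurement. A curriculum changes the data inside a window and measures the result at the end. We ask: **do the window-level influences determine when a point should be trained on?**

Error bounds for WIE do not settle this, because the question remains for exact retraining. There are two difficulties. First, one curve sums effects from all earlier steps, so many different histories might explain it. Second, these effects can cancel, and a useful limit on the cancellation must not depend on the dimension or condition number.

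Both difficulties can be approached through one factorization. In least squares, the observed influence is the convolution of a point's residual with its response at the test input. The effects of deleting the point at individual steps are the terms of that convolution. We use algebra to find out when the two factors can be recovered, and complex analysis to find out how small their convolution can be.

Our contributions are the following:

- We show that window-level influence cannot distinguish a curriculum from its reversal, even with exact retraining under every fixed reweighting (Theorem 1).
- We classify all problems with the same window influences, with no genericity assumption (Theorem 2). Generically, the WIE scores of one run leave only the reversal undetermined, and we find the required run length up to a constant factor (Theorem 3).
- We prove that the largest total single-step deletion effect compatible with window scores of size $\varepsilon$ is $\Theta(1/\log^2(1/\varepsilon))$ (Theorem 4).

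## 2 Related Work

**Trajectory-based influence.** Hara et al. (2019) differentiate through SGD. Wang et al. (2025) use this derivative to score a deletion at a given step, and also track scores across checkpoints. Xu and Wu (2025) and Xu et al. (2026) develop the window-level quantity studied here. Deng et al. (2026) analyze the errors of trajectory-based estimators, and Li et al. (2026) show that different counterfactuals give different rankings. To our knowledge, earlier work does not determine what the time of observation implies about the time of intervention.

**Training order and identification.** Rukhovich et al. (2025) describe local order effects through Lie brackets. The closest precedent for Theorem 1 is Sontag et al. (2009), who use transposition to show that constant inputs cannot identify a generic bilinear system. Our mirror applies their idea to least squares, where it becomes a change of labels and test input. Our main results are the converses and the quantitative bound.

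**Inverse problems.** Principal minors determine a symmetric matrix up to signs (Engel and Schneider, 1980). Under irreducibility and rank conditions, they determine a general matrix up to diagonal similarity and transposition (Loewy, 1986). Theorem 2 uses the first fact and resembles the second, but observes only a ratio of determinants and needs no such conditions. Yang (2026) uses a related cycle argument for learning curves of quadratic networks. Theorem 4 is a quantitative analogue, for gradient descent sequences, of the convolution theorem of Titchmarsh (1926). Its proof uses the classical two-constants method.

## 3 Preliminaries and Problem Formulation

### 3.1 Setup

The training points are $z_i=(x_i,y_i)$, $1\le i\le N$, and $X\in\mathbb R^{N\times p}$ has rows $x_i^\top$. We assume $y=X\beta$ for some $\beta$. This holds for arbitrary labels when the inputs are linearly independent, as in regression with a nonsingular kernel matrix. The metric is the prediction $q^\top\theta$ at a test input $q$. We absorb the constant learning rate into the scale of the data and write

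$$K=XX^\top,\qquad a=Xq,\qquad H=X^\top X,\qquad P=I-H.$$

### 3.2 Training with a Curriculum

A *curriculum* is a sequence $\mathbf w=(w^{[0]},\dots,w^{[T-1]})$ of nonnegative weight vectors. Training starts at $\theta^{[0]}=0$ and follows

$$\theta^{[t+1]}=\theta^{[t]}-\sum_i w_i^{[t]}x_i\,(x_i^\top\theta^{[t]}-y_i).$$

Put $W=\operatorname{diag}(w)$ and $P(w)=I-X^\top WX$. The final prediction is

$$\begin{aligned}\Phi(\mathbf w)&=q^\top\big(I-P(w^{[T-1]})\cdots P(w^{[0]})\big)\beta\\&=\sum_{m\ge1}(-1)^{m-1}\sum_{t_1<\dots<t_m}a^\top W^{[t_m]}K\cdots KW^{[t_1]}y.\end{aligned}\tag{1}$$

We therefore call a triple $(K,a,y)$, with $K\succeq0$ and $a,y\in\operatorname{range}K$, a *problem*. It is *equivalent* to $(SKS,\,cSa,\,c^{-1}Sy)$ for every diagonal sign matrix $S$ and every $c\ne0$. Equivalent problems have the same map $\Phi$.

### 3.3 Window-level Influence

Let $\varphi_t(w)$ be the prediction after $t$ steps with fixed weights $w$, and let $w_{-j}$ be $w$ with entry $j$ set to zero. Define

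$$D_j(t)=\varphi_t(w_{-j})-\varphi_t(w),\qquad F_j(t)=-w_j\,\partial_{w_j}\varphi_t(w).$$

The *exact score* of $z_j$ on the window $[t_1,t_2]$ is $D_j(t_2)-D_j(t_1)$. Its *WIE score* is $F_j(t_2)-F_j(t_1)$. Unless stated otherwise, $w=\mathbf 1$, and these are the quantities $\Delta f_{-j}^{[t_1,t_2]}$ and $Q_{-j}^{[t_1,t_2]}(q)$ of Xu et al. (2026) for full batches.

### 3.4 Problem Formulation

Define the response and residual of $z_j$ by

$$k_j(t)=q^\top P^tx_j=((I-K)^ta)_j,\qquad r_j(t)=x_j^\top P^t\beta=((I-K)^ty)_j.$$

The *deletion profile* $E_j(s)$ is the exact change in the prediction at step $T$ when $z_j$ is omitted at step $s$ only. Equation (1) gives

$$F_j(t)=-\sum_{s<t}k_j(t-1-s)\,r_j(s),\qquad E_j(s)=-k_j(T-1-s)\,r_j(s).\tag{2}$$

The one-step WIE scores and the deletion profile thus have the same total $F_j(T)$. We want to know what else the window scores reveal about $E_j$ and about the whole map $\Phi$.

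## 4 What Window-level Influence Determines

We first exhibit an ambiguity and then show that there are no others.

### 4.1 Step 1: The Mirror Problem

**Definition 1 (Mirror).** *The mirror of $(K,a,y)$ is $(K,y,a)$. It has the same training inputs, with $q$ and $\beta$ exchanged. A star marks its quantities.*

**Theorem 1 (Time reversal).** *Every curriculum satisfies $\Phi^*(\mathbf w)=\Phi(\mathbf w^{\mathrm{rev}})$, where $\mathbf w^{\mathrm{rev}}$ lists the steps in reverse order. Hence a problem and its mirror have the same exact and WIE scores for every point, window and fixed weighting, while*

$$E_j^*(s)=E_j(T-1-s).$$

*Proof.* Transpose (1). Each $P(w)$ is symmetric, and a constant curriculum is its own reversal. ∎

The scores also agree for any test loss that is a function of the prediction. A point whose deletion matters mostly at the start therefore receives the same temporal label as its mirror counterpart, whose deletion matters mostly at the end.

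**Corollary.** *Suppose that, given $X$, the pair $(q,\beta)$ is exchangeable. Let $\mathbf w$ be any measurable function of $X$ and the curves $\varphi_t(w)$. Under the test loss $(\Phi-q^\top\beta)^2$, the curriculum $\mathbf w$ is exactly as likely to lose to its reversal as to beat it.*

*Proof.* Exchanging $q$ and $\beta$ preserves their law, fixes $\mathbf w$ and $q^\top\beta$, and exchanges the two losses. ∎

**Mini-batches.** For SGD with a fixed cyclic order, the mirror trained with the reversed cycle has the same scores on all epoch-aligned windows. For i.i.d. batches with mean weights $w$, the expectation of (1) is $\varphi_T(w)$. Our results therefore also cover seed-averaged predictions.

### 4.2 Step 2: No Other Ambiguity

Join $i\ne j$ by an edge when $K_{ij}\ne0$. Call a connected component $V$ of this graph *active* if $a_V\ne0$ and $y_V\ne0$. By (1), $\Phi$ is a sum of contributions from the active components.

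**Theorem 2 (Classification).** *For two problems on $N$ points, and for either type of score, the following are equivalent.*

1. *Their scores agree for all points, all windows in $[0,2N]$, and all $w$ in some nonempty open set.*
2. *They have the same active components, and on each one the second problem is equivalent to the first or to its mirror.*

In particular, if the graph is connected and $a,y\ne0$, the only candidates for $\Phi$ are the true map and its reversal. Every palindromic curriculum has a determined outcome.

Theorem 2 uses many runs. Generically, one suffices. Let $K$ have rank $d\ge2$, with nonzero eigenvalues $\lambda_m$ and orthonormal eigenvectors $u_m$. Call the problem *generic* if:

- **(G1)** the $\lambda_m$ are distinct;
- **(G2)** $u_m^\top a\ne0$ and $u_m^\top y\ne0$ for all $m$;
- **(G3)** $\sum_{j\in J}u_m(j)u_n(j)\ne0$ for all $m\ne n$ and all nonempty proper subsets $J$ of the points.

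These conditions hold almost surely when $(X,q,\beta)$ has a density and $\min(N,p)\ge2$.

**Theorem 3 (One run suffices).** *Suppose a generic problem of rank $d$ and another problem of rank at most $d$ have the same WIE scores at $w=\mathbf 1$, for all points and all windows in $[0,4d]$. Then the second is equivalent to the first or to its mirror.*

*If $T\le d/2$, every neighborhood of a generic problem contains two rank-$d$ problems that have the same WIE scores within $[0,T]$ and are not related in this way.*

Neither theorem assumes that the training inputs are known. Proofs are in Appendices A and B.

## 5 Theoretical Guarantee on Hidden Influence

The preceding results concern exact equality of scores. We now ask whether a point with *small* scores in every window can be dropped safely during part of training.

Call a problem *normalized* if $H\preceq I$ and $\|q\|,\|\beta\|\le1$. Let $h_j=x_j^\top H^+x_j\in[0,1]$ be the leverage of $z_j$. From here on, $C$ and $c$ in bounds denote positive absolute constants.

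**Theorem 4 (Sharp bound on hidden influence).** *Let $0<\varepsilon\le1/e$ and $L=\log(1/\varepsilon)$.*

*(a) In a normalized problem, suppose that all WIE scores of $z_j$, or all its exact scores, have magnitude at most $\varepsilon$ on the windows in $[0,T]$. Then*

$$\sum_{s<T}|E_j(s)|\le \frac{C}{L^2}.$$

*If $h_j<1$, omitting $z_j$ at any set of steps changes the final prediction by at most $C/((1-h_j)L^2)$.*

*(b) There is a normalized problem with a point of leverage at most $1/2$ whose exact and WIE scores have magnitude at most $\varepsilon$ on every window in $[0,\infty)$. Yet for some $T\le257L^4$, omitting this point at step $0$ alone changes the prediction at step $T$ by at least $10^{-4}/L^2$.*

For leverage at most $1/2$, certifying that every deletion effect is below $\delta$ thus requires a score threshold of $\exp(-\Theta(\delta^{-1/2}))$.

The exponent has a simple explanation. Suppose the response and the residual evolve on time scales whose ratio is $\kappa$. Their total deletion effect can then be of order $\kappa^{-1/2}$, while cancellation can reduce their convolution to $\exp(-\Theta(\kappa^{1/4}))$. Taking $\kappa\asymp L^4$ gives the rate. Appendix C proves the upper bound, and Appendix D gives the construction.

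## 6 Examples

### 6.1 Can the Direction of Time Matter?

Take

$$K=\begin{pmatrix}1/2&1/4\\1/4&1/2\end{pmatrix},\qquad y=(1,0)^\top,\qquad a=(0,1)^\top,$$

with test label $-1/4$. One step on $z_1$ followed by one on $z_2$ predicts $-1/4$. The opposite order predicts $0$. **One order is perfect and the other makes no progress.** In the mirror the roles are exchanged, and all window scores are unchanged.

### 6.2 Does Theorem 4 Extend to Groups?

It fails already for pairs. Form $(K\oplus K,\ a\oplus y,\ y\oplus(-a))$ from the previous example, and give the two copies of each point a shared weight. By Theorem 1, the prediction is $\Phi(\mathbf w)-\Phi(\mathbf w^{\mathrm{rev}})$. **Every window score of either pair is exactly zero.** Yet for $T=2$, omitting the first pair at step $0$ changes the prediction by $1/4$. Normalizing $q$ and $\beta$ changes only this constant.

### 6.3 Is the Leverage Condition Needed?

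It is needed for deletions over many steps. In $\mathbb R^3$, with $0<\delta\le1/4$, take

$$x_1=\tfrac12e_1,\quad x_2=\tfrac12(e_1+e_2),\quad x_3=\sqrt{\delta/3}\,(e_1-e_2+e_3),\quad \beta=e_3,\quad q=\tfrac{e_1+e_2}{\sqrt2}.$$

Here $h_1=1$. With all three points, the component of $\beta-\theta^{[t]}$ in $\operatorname{span}(e_1,e_2)$ starts at zero, contracts at a fixed rate, and receives at most $\delta$ per step. The prediction is therefore always $O(\delta)$.

Without $z_1$, the parameters move only along $x_3\perp q$, so the prediction is zero. Hence all exact scores of $z_1$ are $O(\delta)$. In that run, however, the residual of $z_1$ tends to $-1/6$. Restoring $z_1$ only for the last step gives a prediction that tends to $-1/(12\sqrt2)$ as $T\to\infty$.

## 7 Conclusion

In generic interpolating least squares, window-level influence determines the effect of every curriculum except for the direction of time. It also bounds deletion effects, at an inverse-log-squared rate that cannot be improved. For scheduling, the deletion profile should therefore be reported alongside the window scores. Its entries are the terms that WIE's backward sweep over $[0,T]$ adds together, so it requires no further Hessian-vector products.

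## Limitations

**Model class.** The results concern squared loss, a constant learning rate and one test input. We make no claim for networks that learn features.

**Exact scores.** Theorems 2 and 3 establish identifiability. They do not give an efficient or noise-tolerant reconstruction.

**Changing weights.** Scores measured under changing weights can break the symmetry. This includes one realized run with reshuffled batches, and the adaptive curriculum of Xu et al. (2026), whose empirical gains we do not dispute.

## A Proof of Theorem 2

### A.1 Three Lemmas

**Lemma 1.** *If $a,y\ne0$ and $a'y'^\top+y'a'^\top=ay^\top+ya^\top$, then $(a',y')$ equals $(ca,y/c)$ or $(cy,a/c)$ for some $c\ne0$.*

*Proof.* The polynomials $(a^\top v)(y^\top v)$ and $(a'^\top v)(y'^\top v)$ in $v$ coincide. Apply unique factorization. ∎

**Lemma 2.** *If the graph of $K$ is connected, $B$ is symmetric, and $\operatorname{tr}(BW(I+KW)^{-1})$ vanishes identically in $w$, then $B=0$.*

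*Proof.* Expand around $w=0$. The coefficient of $w_i$ is $B_{ii}$. For $i\ne j$, take a shortest path $i=i_1,\dots,i_m=j$. It has no chords, so the only walks through exactly these vertices, each visited once, are the path and its reverse. The coefficient of $w_{i_1}\cdots w_{i_m}$ is therefore $\pm2B_{ij}\prod_l K_{i_li_{l+1}}$, and the product is nonzero. ∎

**Lemma 3.** *If the graph of $K$ is connected and all $K_{ii}>0$, then $\pi(w)=\det(I+KW)$ is irreducible and determines the symmetric matrix $K$ up to $K\mapsto SKS$.*

*Proof.* The coefficients of $\pi$ are the principal minors of $K$, and $\pi$ has degree one in each variable. A factorization would split the variables into two groups. For $i,j$ in different groups, the coefficient of $w_iw_j$ would give $K_{ii}K_{jj}-K_{ij}^2=K_{ii}K_{jj}$, contradicting connectedness.

We recall the classical proof of the second claim. If $K'$ has the same minors, it has the same diagonal and graph, and $K'_{ij}=\sigma_{ij}K_{ij}$ on edges, with $\sigma_{ij}=\pm1$. The minor on a chordless cycle consists of $\pm2$ times the product around the cycle, plus terms involving only diagonal entries and squares. So the product of $\sigma$ around every chordless cycle is $1$. Splitting along chords extends this to all cycles, whence $\sigma_{ij}=s_is_j$ for some signs $s_i$. ∎

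### A.2 Main Argument

Statement 2 implies statement 1 by (1) and Theorem 1. Assume statement 1.

**Step 1: Recovering a rational function.** For $t\le2N$, the scores on $[0,t]$ are polynomials in $w$, so they agree identically. Either $D_j(t)$ or $F_j(t)$ determines all monomials of $\varphi_t$ that contain $w_j$. Since $\varphi_t(0)=0$, the polynomials $\varphi_t$ agree. By (1),

$$\varphi_t=\sum_{m=1}^t(-1)^{m-1}\binom tm G_m,\qquad G_m=a^\top W(KW)^{m-1}y,$$

so $G_1,\dots,G_{2N}$ agree. Up to sign, these are the homogeneous parts of

$$G=a^\top W(I+KW)^{-1}y=\frac n\pi,\qquad n=\det(I+(K+ya^\top)W)-\pi.$$

Both $n$ and $\pi$ have degree at most one in each variable. Mark the second problem with primes. Then $n\pi'-n'\pi$ has degree at most $2N$ and vanishes to order $2N+1$ at the origin. Hence $G=G'$.

**Step 2: Recovering the components.** Write $G=\sum_V n_V/\pi_V$, summing over active components. Each $K_V$ has positive diagonal, because it is connected, nonzero and positive semidefinite. Moreover,

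$$n_V/\pi_V=\operatorname{tr}\big(B_VW_V(I+K_VW_V)^{-1}\big),\qquad B_V=\tfrac12(a_Vy_V^\top+y_Va_V^\top)\ne0,$$

so $n_V\ne0$ by Lemma 2. If $\pi_V$ divided $n_V$, the quotient would have degree zero in every variable, and it would vanish at $w=0$. This is impossible.

By Lemma 3, the reduced denominator of $G$ is $\prod_V\pi_V$. Its irreducible factors, normalized to equal $1$ at the origin, identify the active components and determine each $K_V$ up to signs.

**Step 3: Recovering the vectors.** After an equivalence, $K'_V=K_V$. Set the weights outside $V$ to zero. Lemma 2 gives $B'_V=B_V$, and Lemma 1 completes the proof. ∎

## B Proof of Theorem 3

Write $\alpha_m=u_m^\top a$, $\gamma_m=u_m^\top y$ and $\tau_m=1-\lambda_m$. Applying (G3) to singletons shows that every $u_m(j)$ is nonzero.

**Step 1: Generating functions.** By (2), for large $|z|$,

$$R_j(z):=-\sum_{t\ge1}F_j(t)z^{-t-1}=\Big(\sum_m\frac{\alpha_mu_m(j)}{z-\tau_m}\Big)\Big(\sum_m\frac{\gamma_mu_m(j)}{z-\tau_m}\Big).$$

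The difference $R_j-R'_j$ has a denominator of degree at most $4d$ and is $O(z^{-4d-2})$ at infinity. It is therefore zero. Since $R_j$ has $d$ distinct double poles and $\operatorname{rank}K'\le d$, the matrix $K'$ has the same nonzero eigenvalues, each simple.

**Step 2: Double poles.** The coefficient of $(z-\tau_m)^{-2}$ is $\alpha_m\gamma_mu_m(j)^2$. Summing over $j$ gives $\alpha'_m\gamma'_m=\alpha_m\gamma_m\ne0$. Hence $u'_m(j)=s_{jm}u_m(j)$ for some signs $s_{jm}$.

For $m\ne1$, adding the relations $u_1^\top u_m=0$ and $u_1'^\top u'_m=0$ gives

$$\sum_{j:\ s_{j1}=s_{jm}}u_1(j)u_m(j)=0.$$

By (G3), $s_{j1}s_{jm}$ does not depend on $j$. After applying $S=\operatorname{diag}(s_{j1})$ and changing the signs of eigenvectors, we have $u'_m=u_m$ for all $m$. Thus $K'=K$.

**Step 3: Residues.** The coefficient of $(z-\tau_m)^{-1}$ is

$$u_m(j)\sum_{n\ne m}u_n(j)\,\frac{\alpha_m\gamma_n+\alpha_n\gamma_m}{\tau_m-\tau_n}.$$

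Divide by $u_m(j)$ and use the linear independence of the $u_n$. This determines every $\alpha_m\gamma_n+\alpha_n\gamma_m$ with $m\ne n$. Together with Step 2, it determines $ay^\top+ya^\top$. Lemma 1 proves the first claim.

**Step 4: Short runs.** Write $a=Ka_0$ and $y=Ky_0$. The positive semidefinite matrices $K_1$ of rank $d$ form a manifold of dimension $Nd-d(d-1)/2>Nd/2\ge NT$. The $NT$ values $F_j(t)$ of the problem $(K_1,K_1a_0,K_1y_0)$ depend continuously on $K_1$. By invariance of domain, they coincide for some $K_1\ne K_2$ in any neighborhood of $K$.

The graph of $K$ is connected, since a simple eigenvalue has an eigenvector with no zero entry. So $SKS\ne K$ for $S\ne\pm I$. In a small enough neighborhood, $K_2=SK_1S$ is therefore impossible. ∎

**Genericity.** By absolute continuity, it suffices to take $X,q,\beta$ independent and standard Gaussian. Then (G1) and (G2) hold almost surely, and $(u_m,u_n)$ is, up to signs, a uniformly random orthonormal pair. Let $\Pi_J$ be the coordinate projection onto $J$. Almost surely $\Pi_Ju_m$ is not parallel to $u_m$, so $u_n^\top\Pi_Ju_m\ne0$ almost surely. This is (G3).

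## C Proof of Theorem 4(a)

We drop the index $j$, write $k_t,r_t$ for the response and residual, and use $*$ for convolution. Put

$$Z_T=\sum_{s<T}|k_{T-1-s}r_s|.$$

Since $xx^\top\preceq H\preceq I$, we have $\sum_tk_t^2\le\sum_tq^\top P^tHP^tq\le1$, and likewise $\sum_tr_t^2\le1$. In particular, $|F(t)|\le1$ for all $t$.

### C.1 Reduction to First-Order Scores

Let $g_0=0$ and $g_t=x^\top P^{t-1}x\ge0$, so that $\sum_tg_t=h$. Suppose the point is omitted on a set $\mathcal D$ of steps, and let $r'$ be its residual in that run. Unrolling the update gives

$$r'=r+g*(\mathbf 1_{\mathcal D}r'),\qquad\text{prediction change at step }T=-\big(k*(\mathbf 1_{\mathcal D}r')\big)_{T-1}.$$

Iterating the first identity gives $|r'|\le\sum_{n\ge0}g^{*n}*|r|$. For $h<1$, the prediction change is thus at most $(1-h)^{-1}\max_{t\le T}Z_t$.

Taking $\mathcal D$ to be all steps gives $D=F+g*D$. On any interval $[0,T]$, therefore,

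$$\max|F|\le2\max|D|,\qquad(1-h)\max|D|\le\max|F|.\tag{3}$$

It remains to prove, for every $T$, that $|F(t)|\le2\varepsilon$ for all $t\le T$ implies $Z_T\le C/L^2$.

### C.2 Short Runs

Suppose $T\le\sqrt L/2$, and put $\varrho=\varepsilon^{1/T}$. The product of the polynomials $\sum_{t<T}k_t(\varrho\omega)^t$ and $\sum_{t<T}r_t(\varrho\omega)^t$ has modulus at most $3T\varepsilon$ on $|\omega|=1$. Indeed, its coefficients of degree below $T$ are at most $2\varepsilon$ in magnitude, and the others are at most $\varrho^T=\varepsilon$.

The Mahler measure of a polynomial is the geometric mean of its modulus on the unit circle. It is multiplicative, and each coefficient of a polynomial of degree below $T$ is at most $2^T$ times this measure. Hence $|k_{T-1-s}r_s|\varrho^{T-1}\le3T4^T\varepsilon$, and

$$Z_T\le3T^24^Te^{-L/T}\le Le^{-\sqrt L}\le C/L^2.$$

### C.3 Long Runs

Suppose $T>\sqrt L/2$.

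**Step 1: Analytic continuation.** For $|1-\xi|<1$, define

$$A(\xi)=\sqrt\xi\sum_tk_t(1-\xi)^t,\qquad B(\xi)=\sqrt\xi\sum_tr_t(1-\xi)^t.$$

Write $x=H^{1/2}v$ with $\|v\|^2=h\le1$. For each eigenvalue $\lambda>0$ of $H$, let $\Pi_\lambda$ be its spectral projection and put $\nu_\lambda=q^\top\Pi_\lambda v$. Then $\sum|\nu_\lambda|\le1$ and

$$A=\sum_\lambda\nu_\lambda\chi_\lambda,\qquad\chi_\lambda(\xi)=\frac{\sqrt{\lambda\xi}}{\lambda+(1-\lambda)\xi}.$$

This continues $A$ to $\mathbb C\setminus(-\infty,0]$. There each $\chi_\lambda$ has positive real part, because its reciprocal does. The function $B$ has a representation of the same form.

Let $\Gamma$ be the boundary of $\{1/(2T)\le|\xi|\le3,\ |\arg\xi|\le3\pi/4\}$, with the measure $d\ell=|d\xi|/|\xi|$. On $\Gamma$,

$$|\lambda+(1-\lambda)\xi|\ge\cos(3\pi/8)\big(\lambda+(1-\lambda)|\xi|\big)\ge c(\lambda+|\xi|).$$

Consequently,

$$\sup_\Gamma|\chi_\lambda|\le C,\qquad\int_\Gamma(|A|+|B|)\,d\ell\le C.\tag{4}$$

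**Step 2: A contour bound.** On the two rays and the outer arc, $|1-\xi|\ge1+|\xi|/3$. On the inner arc, for $t<T$, we have $|1-\xi|^{-t-1}\le2$ and $(1+|\xi|/3)^t\le e^{1/6}$. Cauchy's formula at $\xi=1$ therefore gives

$$|k_t|\le C\int_\Gamma|A(\xi)|\,|\xi|^{1/2}(1+|\xi|/3)^{-t}\,d\ell(\xi)\qquad(t<T),$$

and similarly for $r_t$.

For $\xi,\xi'\in\Gamma$, let $m\le M$ be their moduli and put $\kappa=M/m$. Since $\sum_{n\ge0}(1+M/3)^{-n}\le6/M$,

$$Z_T\le C\iint_{\Gamma\times\Gamma}|A(\xi)B(\xi')|\,\kappa^{-1/2}\,d\ell(\xi)\,d\ell(\xi').\tag{5}$$

**Step 3: Propagating smallness.** Fix $\sigma\in(0,1]$ and let $\Lambda=\min(L,\sigma T/4)$. For real $\xi\in[\sigma/4,\sigma]$,

$$|A(\xi)B(\xi)|=\xi\Big|\sum_{n\ge0}F(n+1)(1-\xi)^n\Big|\le2\varepsilon+(1-\xi)^T\le3e^{-\Lambda}.$$

We claim that, for all $\xi,\xi'\in\Gamma$,

$$|A(\xi)B(\xi')|\le C\exp\Big(-c\Lambda\min\big(\sqrt{m/\sigma},\sqrt{\sigma/M}\big)\Big).\tag{6}$$

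Split $A=A_+-A_-$ according to the signs of the $\nu_\lambda$, so that $\operatorname{Re}A_\pm\ge0$. Set

$$\tilde A=\frac{A}{2(1+A_+)(1+A_-)}=\frac12\Big(\frac1{1+A_-}-\frac1{1+A_+}\Big).$$

Then $|\tilde A|\le\min(1,|A|/2)$ on the slit plane, and $|A|\le C|\tilde A|$ on $\Gamma$ by (4). Define $\tilde B$ in the same way.

The functions $\tilde A(\sigma\zeta^2)$ and $\tilde B(\sigma\zeta^2)$ are analytic and bounded by $1$ on $\operatorname{Re}\zeta>0$. Their product has modulus at most $e^{-\Lambda}$ on $[1/2,1]$. So one of them, say $f$, satisfies $|f|\le e^{-\Lambda/2}$ on a compact set $\Omega\subset[1/2,1]$ of length at least $1/4$. Consider

$$U(\zeta)=\int_\Omega\log\left|\frac{\zeta+s}{\zeta-s}\right|ds.$$

This function is continuous, is harmonic in the half-plane away from $\Omega$, and vanishes on the imaginary axis and at infinity. On $\Omega$, it is at most $2\int_0^{1/4}\log(2/s)\,ds<2$. The maximum principle gives $\log|f|\le-\Lambda U/4$.

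The integrand is at least $2s\operatorname{Re}\zeta/|\zeta+s|^2$. Hence $U(\zeta)\ge c\min(|\zeta|,1/|\zeta|)$ when $|\arg\zeta|\le3\pi/8$. Using this estimate for $f$, and the bound $1$ for the other function, proves (6).

**Step 4: Choosing the scale.** Given $\xi,\xi'$, take

$$\sigma=\max\big(\sqrt{mM}/3,\ \sqrt L/(2T)\big)\le1.$$

Since $m\ge1/(2T)$, this choice satisfies

$$\sqrt{\sigma/M}\ge\tfrac13\sqrt{m/\sigma},\qquad\sqrt{m/\sigma}\ge\min(\kappa^{-1/4},L^{-1/4}),\qquad\sigma T\sqrt{m/\sigma}\ge\tfrac12L^{1/4}.$$

Thus (6) yields

$$|A(\xi)B(\xi')|\le C\exp\big(-c\min(L\kappa^{-1/4},L^{1/4})\big).\tag{7}$$

**Step 5: Integration.** In (5), bound one factor $|A(\xi)B(\xi')|^{1/2}$ by (7) and the other by $(|A(\xi)|+|B(\xi')|)/2$. This gives

$$Z_T\le C\iint\big(|A(\xi)|+|B(\xi')|\big)J(\kappa)\,d\ell\,d\ell,\qquad J(\kappa)=\kappa^{-1/2}\big(e^{-cL\kappa^{-1/4}}+e^{-cL^{1/4}}\big).$$

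Substituting $s=\kappa^{-1/4}$ shows that both $\sup_{\kappa\ge1}J$ and $\int_1^\infty J\,d\kappa/\kappa$ are at most $C/L^2$. The contour consists of two rays and two arcs, and the arcs have total $\ell$-measure $3\pi$. Integrating $J$ in either variable therefore gives at most $C/L^2$. By (4), $Z_T\le C/L^2$. ∎

## D Proof of Theorem 4(b)

Call a sequence *admissible* if its terms are $\int_{(0,1)}\sqrt\lambda(1-\lambda)^t\,d\nu(\lambda)$ for a signed measure $\nu$ of total variation at most $1/2$. The map $\lambda\mapsto(\sqrt\lambda(1-\lambda)^t)_{t\ge0}$ is continuous from $(0,1)$ into the unit ball of $\ell^2$. So admissible sequences have norm at most $1/2$, and they are $\ell^2$-limits of admissible sequences with finitely supported measures.

**Step 1: Two admissible sequences.** Let $\psi(\zeta)=e^{-\zeta}/(1+\zeta)^2$. For $\operatorname{Re}\zeta>0$, Cauchy's theorem gives

$$\psi(\zeta)=\frac1{2\pi}\int_{\mathbb R}\frac{\psi(is)}{\zeta-is}\,ds,\qquad0=\frac1{2\pi}\int_{\mathbb R}\frac{\psi(is)}{\zeta+is}\,ds.$$

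Subtracting, we obtain

$$\Psi(\zeta):=\zeta\psi(\zeta)=\int_0^\infty\frac{s\zeta}{s^2+\zeta^2}\Big(-\frac2\pi\operatorname{Im}\psi(is)\Big)ds.$$

The measure here has total variation at most $1$, since $|\psi(is)|=1/(1+s^2)$. The substitutions $s\mapsto s/\rho$ and $s\mapsto1/s$ give representations of the same kind for $\Psi(\rho\zeta)$ and $\Psi(1/\zeta)$, for any $\rho>0$.

With $\zeta=\sqrt\xi$ and $\lambda=s^2/(1+s^2)$, we have

$$\sum_t\sqrt\lambda(1-\lambda)^t(1-\xi)^t=\sqrt{1+s^2}\,\frac{s}{s^2+\zeta^2}.$$

Dividing the two measures by $2\sqrt{1+s^2}$ therefore produces admissible sequences $k,r$ with

$$\sum_tk_t(1-\xi)^t=\frac{\rho e^{-\rho\zeta}}{2(1+\rho\zeta)^2},\qquad\sum_tr_t(1-\xi)^t=\frac{e^{-1/\zeta}}{2(1+\zeta)^2}.\tag{8}$$

Take $\rho=8L^2$.

**Step 2: Their convolution is small.** If $|1-\xi|<1$, then $|\arg\zeta|<\pi/4$, so $\operatorname{Re}(\rho\zeta+1/\zeta)\ge\sqrt{2\rho}=4L$. Cauchy's coefficient estimate for the product in (8) gives

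$$\sup_n|(k*r)_n|\le2L^2e^{-4L}<\varepsilon/4.$$

**Step 3: One term is large.** Setting $\xi=1$ gives $r_0=1/(8e)$. Setting $\xi=\rho^{-2}$ gives

$$\sum_tk_t(1-\rho^{-2})^t=\frac{\rho}{8e}.$$

By Cauchy–Schwarz, the terms with $t\ge4\rho^2$ contribute at most $e^{-4}\rho<\rho/(16e)$. The weights $(1-\rho^{-2})^t$ sum to $\rho^2$, so some $t<4\rho^2$ has $|k_t|\ge1/(16e\rho)$. For $T=t+1\le257L^4$,

$$|k_{T-1}r_0|\ge\frac1{1024e^2L^2}>\frac{10^{-4}}{L^2}.$$

**Step 4: Realization by a dataset.** Both strict inequalities survive small $\ell^2$ perturbations. We may therefore assume that the measures of $k$ and $r$ are finitely supported.

Use a separate coordinate for each atom of each measure, and let $H$ be diagonal with the atom locations as entries. Define $v,q,\beta$ as follows:

- At an atom of mass $b$ belonging to $k$, their entries are $\sqrt{|b|/2}$, $\operatorname{sign}(b)\sqrt{2|b|}$ and $0$.
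- At an atom belonging to $r$, use the same rule with $q$ and $\beta$ exchanged.

Then $\|q\|,\|\beta\|\le1$ and $\|v\|^2\le1/2$. Let $x_1=H^{1/2}v$, let the other inputs be the columns of $(H-x_1x_1^\top)^{1/2}$, and put $y=X\beta$. This problem is normalized, and $z_1$ has response $k$, residual $r$ and leverage $\|v\|^2\le1/2$.

By (2) and (3), $|F_1(t)|\le\varepsilon/4$ and $|D_1(t)|\le\varepsilon/2$ for all $t$. Every window score of $z_1$ therefore has magnitude at most $\varepsilon$, while $|E_1(0)|=|k_{T-1}r_0|\ge10^{-4}/L^2$. ∎
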